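# The Shape of the Shrinkage-Delinkage Trade-off: An Exact Analysis of the Entropy Gap in Factorized Gaussian Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A factorized variational approximation of a Gaussian has two well-known deficits: its variances are too small, and so is its entropy. We ask how much the first deficit reveals about the second. Given the factor $s_i$ by which each variance shrinks, we determine in every dimension the exact set of entropy gaps that can occur. The answer is governed by the planar polygons with side lengths $\sqrt{s_i}-1$. The set consists of either one interval or two, so that intermediate gaps can be *forbidden*, and each endpoint is found by solving one scalar equation. The smallest gap is attained by an essentially unique target, whose covariance is diagonal plus rank one. When no coordinate contributes more than half of $\tau=\sum_i(s_i-1)$, this gap lies between $\frac12\log(1+\tau/e)$ and $\frac12\log(1+\tau/2)$, and both constants are sharp. Finally, we show that targets with constant off-diagonal correlations trace the exact boundary of the trade-off between shrinkage and delinkage.

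## 1 Introduction

Variational inference (VI) replaces a target distribution $p$ by the member $q$ of a tractable family that minimizes $\mathrm{KL}(q\|p)$ [Blei et al., 2017]. In factorized Gaussian VI (FG-VI), the family consists of Gaussians with diagonal covariance. The resulting approximations are cheap, but they tend to be overconfident.

Margossian and Saul [2023] analyzed this overconfidence for a Gaussian target on $\mathbb R^n$. They recorded the ratios $s_i=\mathrm{Var}_p(z_i)/\mathrm{Var}_q(z_i)$ in a diagonal *shrinkage matrix* $S$ and showed that

$$\mathcal H(p)-\mathcal H(q)=\mathrm{KL}(q\|p)=\tfrac12\log|S|-\tfrac12\log|C|^{-1},\tag{1}$$

where $C$ is the correlation matrix of $p$ and $|\cdot|$ is the determinant. The first term on the right measures shrinkage, and the second measures *delinkage*. When the off-diagonal entries of $C$ equal a fixed positive constant, the two terms almost cancel. Every variance then shrinks by a constant factor, yet the entropy gap is only $O(\log n)$.

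That example shows that the shrinkage matrix does not determine the entropy gap. The goal of this paper is to find exactly how much freedom remains: **given $S$, which entropy gaps are possible?**

Theorem 3.1 gives a complete answer. Up to an affine map, the possible gaps are the values of a signed "area" on the planar polygons with sides $\sqrt{s_i}-1$. If such a polygon can be turned inside out within the plane, the gaps fill an interval. Otherwise they can split into two intervals. For example, if four variances shrink by factors $4,4,4,2$, then the gap can be $1.1$ or $1.4$ nats, but it cannot be $1.2$.

The theorem has a simple quantitative consequence. Let $\tau=\operatorname{trace}(S-I)$. If no coordinate contributes more than half of $\tau$, then the smallest possible gap satisfies

$$\tfrac12\log(1+\tau/e)\ \le\ \Delta_{\min}(S)\ \le\ \tfrac12\log(1+\tau/2).\tag{2}$$

The two sides differ by less than $0.16$ nats in every dimension. Thus delinkage can reduce the log-*determinant* in eq. (1) to a log-*trace*, and no further.

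Several lines of earlier work bear on our question. The closest is that of Fiedler [1964], who characterized the possible diagonals of a positive definite matrix and its inverse. His theorem says which $S$ occur, and ours adds the determinant to his data. His conditions reappear in the marginal problem for pure Gaussian quantum states [Eisert et al., 2008]. In that setting Adesso et al. [2006] gave a normal form for three modes, which in substance settles our question for $n=3$. To our knowledge, the answer was not known for any $n\ge4$.

Within VI, Margossian et al. [2025] proved that a factorized approximation of a correlated target matches at most one of its variances, precisions, and generalized variance. We describe the exact joint range of these three quantities. In information theory, the delinkage and the gap are the total correlation and dual total correlation of $p$, and their difference is the O-information [Rosas et al., 2019]. Series expansions of its Gaussian value are available near independence [Menesse et al., 2026], whereas our description is global. Other sharp determinant inequalities use averages of the correlations [Gao et al., 2019] or concern particular ratios of principal minors [Boege and Bouthat, 2026; Sendov and Yuan, 2026].

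## 2 Preliminaries

Let $p$ be Gaussian with a real positive definite covariance matrix $\Sigma$, and write $\Sigma^{-1}_{ii}$ for $(\Sigma^{-1})_{ii}$. FG-VI returns the variances $1/\Sigma^{-1}_{ii}$ [Turner and Sahani, 2011]. The shrinkage factors and the entropy gap are therefore

$$s_i=\Sigma_{ii}\Sigma^{-1}_{ii}\ge1,\qquad \Delta=\tfrac12\log\Big(|\Sigma|\prod_i\Sigma^{-1}_{ii}\Big).\tag{3}$$

It is convenient to work with the delinkage minus the gap, which is the O-information:

$$\Omega(\Sigma)=\log|C|^{-1}-\tfrac12\log|S|=\tfrac12\sum_i\log\frac{\Sigma_{ii}}{\Sigma^{-1}_{ii}}-\log|\Sigma|.\tag{4}$$

For fixed $S$ it carries the same information as the gap, because

$$\Delta=\tfrac14\log|S|-\tfrac12\Omega.\tag{5}$$

Let $\mathcal R(S)$ be the set of values of $\Omega$ over all targets with shrinkage matrix $S$. We will use three facts that are immediate from eqs. (3–4).

- Rescaling coordinates by nonzero factors changes neither $S$ nor $\Omega$.
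- Replacing $\Sigma$ by $\Sigma^{-1}$ preserves $S$ and negates $\Omega$. Hence $\mathcal R(S)=-\mathcal R(S)$.
- The function $\Omega$ is additive over independent blocks of coordinates.

A coordinate with $s_i=1$ is independent of all the others and can be deleted. We call

$$\ell_i=\sqrt{s_i}-1$$

the *length* of coordinate $i$. The name is explained by the following result.

**Proposition 2.1** [Fiedler, 1964]. *Numbers $s_1,\dots,s_n\ge1$ are the shrinkage factors of some real positive definite matrix if and only if $\ell_i\le\sum_{j\ne i}\ell_j$ for every $i$.*

In other words, the lengths must be the sides of a closed polygon. We call such an $S$ *feasible*.

## 3 Range of the Entropy Gap

In this section we state the main theorem and examine its consequences. The theorem is proved in Section 4.

### 3.1 Main theorem

Order the coordinates so that $s_1\ge\dots\ge s_n>1$, and let $L=\sum_{i\ge4}\ell_i$. For a scalar $w>\ell_1$, define $v_1=w$ and

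$$\gamma=\frac{\sqrt{(1+w)^2-s_1}}{w},\qquad v_i=\frac{s_i-1}{1+\sqrt{1+(1-\gamma^2)(s_i-1)}}\quad(i\ge2).\tag{6}$$

The last radicand is nonnegative, because it is a convex combination of $1$ and $\big(\frac{s_1-1}{w}-1\big)^2$. For each choice of sign, consider the following equation in $w$:

$$v_1=v_2+v_3\pm\sum_{i\ge4}v_i.\tag{7$\pm$}$$

At its solution $w_\pm$, put

$$\Omega_\pm=\phi_2+\phi_3\pm\sum_{i\ge4}\phi_i-\phi_1,\qquad\text{where }\ \phi_i=\operatorname{artanh}\frac{\gamma v_i}{1+v_i}.\tag{8}$$

**Theorem 3.1 (Range of the entropy gap).** *Let $S$ be feasible. If $\ell_1=\sum_{i\ge2}\ell_i$, then $\mathcal R(S)=\{0\}$. Otherwise eq. (7+) has a unique solution, and the following hold.*

*(a) If $\ell_2+\ell_3\le\ell_1+L$, then*
$$\mathcal R(S)=\{\omega:\ |\omega|\le\Omega_+\}.$$

*(b) If $\ell_2+\ell_3>\ell_1+L$, then eq. (7−) also has a unique solution, and*
$$\mathcal R(S)=\{\omega:\ \Omega_-\le|\omega|\le\Omega_+\}.$$

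*(c) Up to rescaling of coordinates, exactly one covariance matrix attains $\Omega_+$. It is the sum of a diagonal matrix and a matrix of rank one.*

By eq. (5), the smallest gap is $\Delta_{\min}=\frac14\log|S|-\frac12\Omega_+$, and the largest is $\frac12\log|S|-\Delta_{\min}$. A band of intermediate gaps is forbidden exactly when case (b) holds and $\Omega_->0$.

### 3.2 Demonstration of the range

We begin with a forbidden band. For $S=\operatorname{diag}(4,4,4,2)$, case (b) applies, and substitution confirms the following solutions.

| Equation | $w$ | $\gamma^2$ | $v_2=v_3$ | $v_4$ | $\Omega_\pm$ |
|---|---|---|---|---|---|
| (7+) | $39/8$ | $217/169$ | $13/6$ | $13/24$ | $0.748$ |
| (7−) | $(13+\sqrt{13})/4$ | $17/13$ | $(13-\sqrt{13})/4$ | $(13-3\sqrt{13})/4$ | $0.181$ |

To three decimals, the possible entropy gaps are $[0.839,\,1.122]\cup[1.304,\,1.587]$.

Next we estimate the smallest gap without solving any equation.

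**Theorem 3.2 (Log-trace law).** *Let $\tau=\operatorname{trace}(S-I)$. Every Gaussian target satisfies $\Delta\ge\frac12\log(1+\tau/e)$. If $s_1-1\le\tau/2$, then $S$ is feasible and $\Delta_{\min}(S)\le\frac12\log(1+\tau/2)$. Neither $e$ nor $2$ can be improved.*

The first statement is a dimension-free guarantee on the variances:

$$\sum_i(s_i-1)\le e\,\big(e^{2\,\mathrm{KL}(q\|p)}-1\big).$$

Finally we return to targets with constant positive off-diagonal correlation. Up to scale these are $\Sigma=I+\frac{r-1}{n}\mathbf 1\mathbf 1^\top$ with $r>1$. Their common shrinkage factor $s$ and their gap, which we denote by $\delta_n(s)$, are

$$s=1+\frac{n-1}{n^2}\,\frac{(r-1)^2}{r},\qquad \delta_n(s)=\tfrac12\log r+\tfrac n2\log\Big(1-\frac{r-1}{nr}\Big).\tag{9}$$

**Theorem 3.3 (Boundary of the trade-off).** *Let $n\ge4$ and $s>1$. The gaps of the Gaussian targets on $\mathbb R^n$ with $|S|=s^n$ fill exactly the interval*
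$$\big[\delta_n(s),\ \tfrac n2\log s-\delta_n(s)\big].$$
*Each of these gaps is attained with $S=sI$. For fixed $s$, we have $\delta_n(s)=\frac12\log\frac{n(s-1)}{e}+o(1)$ as $n\to\infty$.*

The example of Margossian and Saul is therefore the exact optimum: no Gaussian target with the same dimension and shrinkage term has a smaller gap. For instance, if FG-VI halves each of 100 variances, the possible gaps run from about $1.82$ to $32.84$ nats. Theorems 3.2 and 3.3 are proved in Appendix C.

## 4 Bounds on $\Omega$ and Their Attainment

We prove Theorem 3.1 in three steps. We construct targets that attain every claimed value, then exclude $|\Omega|>\Omega_+$, and finally exclude $|\Omega|<\Omega_-$.

All three steps use the same parametrization. For fixed $\gamma\ge0$, let

$$\alpha(v)=1+(1+\gamma)v,\qquad\beta(v)=1+(1-\gamma)v,\qquad x(v)=1+(1-\gamma^2)v,$$

and define

$$s(v)=\alpha\beta=1+2v+(1-\gamma^2)v^2,\qquad\ell(v)=\sqrt{s(v)}-1,\qquad\phi(v)=\tfrac12\log\frac\alpha\beta .$$

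We call $v\ge0$ *admissible* if $(\gamma^2-1)v\le2$, which is equivalent to $s(v)\ge1$. Direct calculation gives

$$s-1=v(1+x),\qquad x^2=1+(1-\gamma^2)(s-1),\qquad \phi'=\gamma/s.\tag{10}$$

The numbers in eq. (6) are admissible, with $s(v_i)=s_i$ and $\phi(v_i)=\phi_i$. Moreover $x(v_i)\ge0$ for $i\ge2$, while $x(w)=(s_1-1)/w-1$ changes sign at $w_0=s_1-1$.

For $\gamma>0$, let $\psi(v)=\phi(v)+(\gamma^{-1}-\gamma)v$. Given signs $\sigma=(\sigma_i)_{i\ge4}$, define two continuous functions of $w>\ell_1$:

$$E_\sigma=v_1-v_2-v_3-\sum_{i\ge4}\sigma_iv_i,\qquad F_\sigma=\psi(v_2)+\psi(v_3)+\sum_{i\ge4}\sigma_i\psi(v_i)-\psi(v_1).$$

We write $E_\pm,F_\pm$ when all the signs equal $\pm1$. At a zero of $E_\sigma$, the function $\psi$ can be replaced by $\phi$ in $F_\sigma$. In particular, $\Omega_\pm=F_\pm(w_\pm)$.

**Lemma 4.1.**

*(i) For fixed $\gamma>0$, the function $\psi$ is nonnegative and increasing on admissible $v$, and $v_i$ is increasing in $s_i$ for $i\ge2$. If $L<\ell_3$, then $\sum_{i\ge4}v_i<v_3$.*

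*(ii) The function $\gamma(w)$ increases for $w<w_0$ and decreases for $w>w_0$. For $w\ne w_0$, we have $F_\sigma'=E_\sigma\gamma'/\gamma^2$.*

*(iii) If $L<\ell_3$, or if all $\sigma_i=1$, then $E_\sigma'\ge1$ for $w>w_0$.*

*(iv) If $\ell_1<\ell_2+\ell_3\pm L$, then $E_\pm$ has exactly one zero. It is negative before this zero and positive after it.*

The proof is in Appendix A. Part (iv) gives the existence and uniqueness of $w_\pm$. Note that case (b) of the theorem implies $L<\ell_3$.

### 4.1 Solutions from polygons

We start with three coordinates. The first lemma recasts a calculation of Adesso et al. [2006] as an analog of Heron's formula.

**Lemma 4.2.** *If $\ell_1,\ell_2,\ell_3\ge0$ satisfy the triangle inequalities, then $\mathcal R(S)=\{\pm h\}$, where $h=h(\ell_1,\ell_2,\ell_3)\ge0$ is defined by*

$$\sinh^2\frac h2=\frac{(\ell_1+\ell_2+\ell_3+4)(\ell_1+\ell_2-\ell_3)(\ell_1-\ell_2+\ell_3)(-\ell_1+\ell_2+\ell_3)}{16(1+\ell_1)(1+\ell_2)(1+\ell_3)}.\tag{11}$$

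*Proof.* Rescale so that $\Sigma_{ii}=\Sigma^{-1}_{ii}=\sqrt{s_i}$. Put $D=|\Sigma|=e^{-\Omega}$ and $\Pi=\sqrt{s_1s_2s_3}$. For distinct $i,j,k$, the cofactor formula gives $\Sigma_{jk}^2=(\Pi-Ds_i)/\sqrt{s_i}$. Expanding the determinant then gives

$$2\Sigma_{12}\Sigma_{13}\Sigma_{23}=2\Pi-D(s_1+s_2+s_3-1).$$

Squaring this identity and substituting for each $\Sigma_{jk}^2$, we obtain

$$4\Pi\,(D+D^{-1})=4\sum_{i<j}s_is_j-(s_1+s_2+s_3-1)^2.$$

After subtracting $8\Pi$, the left side is $16\Pi\sinh^2(\Omega/2)$ and the right side factors as the numerator in eq. (11). Both signs occur, since $\mathcal R(S)$ is nonempty and symmetric. ∎

Next we glue two targets along a common side. The normal form in the proof is the familiar reduction to canonical correlations, used for quantum states by Botero and Reznik [2003].

**Lemma 4.3.** *Suppose that $\Sigma'$ has lengths $(a_1,\dots,a_k,d)$ and $\Sigma''$ has lengths $(d,b_1,\dots,b_m)$. Then some $\Sigma$ has lengths $(a_1,\dots,a_k,b_1,\dots,b_m)$ and satisfies $\Omega(\Sigma)=\Omega(\Sigma')+\Omega(\Sigma'')$.*

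*Proof.* Put $\nu=1+d$, and rescale both coordinates of length $d$ to have variance $\nu$. Let $T$ be the $2\times2$ matrix with diagonal entries $\nu$ and off-diagonal entries $\sqrt{\nu^2-1}$, so that $|T|=1$.

Whiten the first $k$ coordinates of $\Sigma'$, and rotate them so that at most one is correlated with the last coordinate. After rescaling that one to variance $\nu$, we find $\Sigma'=(G'\oplus1)(I\oplus T)(G'\oplus1)^\top$ for some invertible $G'$. Likewise $\Sigma''=(1\oplus G'')(T\oplus I)(1\oplus G'')^\top$. Define

$$\Sigma=(G'\oplus G'')(I\oplus T\oplus I)(G'\oplus G'')^\top.$$

The two diagonal blocks of $\Sigma$ agree with the corresponding blocks of $\Sigma'$ and $\Sigma''$, and the same holds for the inverses. Also $|\Sigma|=|\Sigma'||\Sigma''|$. The two deleted coordinates contribute $\log(\nu/\nu)=0$ to eq. (4), so $\Omega$ adds. ∎

Now let $P_1,\dots,P_n$ be a closed planar polygon, with crossings allowed. Suppose that $\|P_j-P_{j-1}\|=\ell_j$ for $j\ge2$ and $\|P_n-P_1\|=\ell_1$. Let $d_j=\|P_j-P_1\|$, and let $\epsilon_j=\pm1$ be the orientation of the triangle $P_1P_{j-1}P_j$. Define

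$$\mathcal A(P)=\sum_{j=3}^n\epsilon_j\,h(d_{j-1},\ell_j,d_j).$$

This function is continuous, because $h$ vanishes on degenerate triangles. It changes sign under reflection. Lemmas 4.2 and 4.3 show that $\mathcal A(P)\in\mathcal R(S)$.

**Proposition 4.4.** *In case (a) of Theorem 3.1, the function $\mathcal A$ takes every value between $-\Omega_+$ and $\Omega_+$. In case (b), it takes every value between $\Omega_-$ and $\Omega_+$.*

*Proof.* We first show that if $v,v'>0$ and $V=v+v'$ is admissible, then

$$h\big(\ell(v),\ell(v'),\ell(V)\big)=\phi(v)+\phi(v')-\phi(V).\tag{12}$$

Take a symmetric $2\times2$ matrix with diagonal $(\beta(V),\alpha(V))$ and determinant $1$, and append an independent coordinate of unit variance. Rotate the last two coordinates so that the first of their axes goes to $(\sqrt{v/V},\sqrt{v'/V})$. The resulting matrix has diagonal $(\beta(V),\alpha(v),\alpha(v'))$, and its inverse has diagonal $(\alpha(V),\beta(v),\beta(v'))$. By eq. (4) and Lemma 4.2, eq. (12) holds up to sign.

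To fix the sign, assume $v\le v'$. The right side of eq. (12) equals $\gamma\int_0^v[s(t)^{-1}-s(V-t)^{-1}]\,dt$. This is nonnegative, because $s(V-t)-s(t)=(V-2t)\big(2+(1-\gamma^2)V\big)\ge0$ for $t\le v$.

Next we realize $\Omega_\pm$ by polygons. At $w=w_\pm$, put $W_2=v_2$, $W_3=v_2+v_3$, and $W_j=W_{j-1}\pm v_j$ for $j\ge4$, so that $W_n=w$. Each $W_j$ lies in $(0,\max\{w,v_2+v_3\}]$. It is therefore admissible, since $w$ is admissible and $(\gamma^2-1)v_i=1-x(v_i)\le1$ for $i=2,3$.

Lay down the triangles of eq. (12) one after another, with $d_j=\ell(W_j)$, $\epsilon_3=1$, and $\epsilon_j=\pm1$ for $j\ge4$. This produces a polygon $P^\pm$, and the sum defining $\mathcal A(P^\pm)$ telescopes to $\Omega_\pm$.

In case (a) we use a theorem of Lenhart and Whitesides [1995]; see also Kapovich and Millson [1995]. It states that a planar polygon can be moved continuously to its mirror image, with side lengths fixed and crossings allowed, if its second and third longest sides sum to at most half its perimeter. Along such a motion of $P^+$, the function $\mathcal A$ passes from $\Omega_+$ to $-\Omega_+$.

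In case (b), place the open chain $P_3,\dots,P_n,P_1$ with arbitrary angles. The distance between its ends lies in

$$[\ell_1-L,\ \ell_1+L]\subset(\ell_2-\ell_3,\ \ell_2+\ell_3).$$

So there is a unique $P_2$ that closes the polygon with $\epsilon_3=1$, and it depends continuously on the chain. These polygons form a connected family that contains $P^+$ and $P^-$. The intermediate value theorem completes the proof. ∎

### 4.2 The outer bound

Define $f$ on $[0,\infty)$ by $f(\cosh\theta-1)=\sinh\theta-\theta$ for $\theta\ge0$. Then $f(0)=0$, and $f'(y)=\sqrt{y/(y+2)}$ is strictly increasing. Hence $f$ is strictly superadditive, and for all real $\theta_j$,

$$\sum_j(\sinh\theta_j-\theta_j)\le f\Big(\sum_j(\cosh\theta_j-1)\Big).\tag{13}$$

The inequality is strict if at least two of the $\theta_j$ are nonzero.

For $r>1$, the next lemma is a known type of bound on a geometric mean by arithmetic and harmonic means [see Maze and Wagner, 2012]. We also need an indefinite version.

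**Lemma 4.5.** *Let $r>1$ or $r\le-1$, and let $A=\operatorname{diag}(\operatorname{sgn}r,1,\dots,1)$. Suppose that $\Sigma$ is positive definite and*

$$\operatorname{trace}(A\Sigma)=n-1+r,\qquad\operatorname{trace}(A\Sigma^{-1})=n-1+r^{-1}.$$

*If $r<0$, suppose also that $\Sigma_{11}\ge\Sigma^{-1}_{11}$. Then $|\Sigma|\ge|r|$, with equality only if $\Sigma=A+yy^\top$ for some vector $y$.*

*Proof.* Put $\rho=\log|r|$. First let $r>1$, and let $e^{\theta_j}$ be the eigenvalues of $\Sigma$. The hypotheses give $\sum_j(\cosh\theta_j-1)=\cosh\rho-1$ and $\sum_j\sinh\theta_j=\sinh\rho$. Eq. (13) then gives $\sum_j\theta_j\ge\rho$, with equality only for the spectrum $(r,1,\dots,1)$.

Now let $r\le-1$. By Sylvester's law of inertia, we can write $\Sigma^{1/2}A\Sigma^{1/2}=UA\Lambda U^\top$, with $U$ orthogonal and $\Lambda=\operatorname{diag}(e^{\theta_j})$. The trace conditions become

$$\cosh\theta_1=\cosh\rho+\sum_{j\ge2}(\cosh\theta_j-1),\qquad\sinh\theta_1=\sinh\rho+\sum_{j\ge2}\sinh\theta_j.\tag{14}$$

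In particular, $|\theta_1|\ge\rho$ and $|\theta_1|\ge|\theta_j|$ for every $j$.

The matrix $G=\Sigma^{1/2}U\Lambda^{-1/2}$ satisfies $G^\top AG=A$, and hence $GAG^\top=A$. It also satisfies $\Sigma=G\Lambda G^\top$ and $\Sigma^{-1}=AG\Lambda^{-1}G^\top A$. Therefore

$$\Sigma_{11}-\Sigma^{-1}_{11}=2\sum_jG_{1j}^2\sinh\theta_j,\qquad G_{11}^2=1+\sum_{j\ge2}G_{1j}^2.$$

If $\theta_1$ were negative, the first expression would be negative. So $\theta_1\ge\rho$.

Apply eq. (13) to $(\rho,\theta_2,\dots,\theta_n)$ and use eq. (14). This gives $\sum_{j\ge2}\theta_j\ge\theta_1-\rho\ge0$, so $\log|\Sigma|=\sum_j\theta_j\ge\theta_1\ge\rho$. Equality forces $\theta_1=\rho$ and hence $\theta_j=0$ for $j\ge2$. In that case $\Sigma-A=G(\Lambda-A)G^\top$ is positive semidefinite of rank one. ∎

**Proposition 4.6.** *If $\ell_1=\sum_{i\ge2}\ell_i$, then every target has $\Omega=0$. Otherwise every target has $|\Omega|\le\Omega_+$, and part (c) of Theorem 3.1 holds.*

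*Proof.* By symmetry it suffices to bound $\Omega$ from above. In the first case, rescale so that $\Sigma_{ii}=\Sigma_{ii}^{-1}=1+\ell_i$. Lemma 4.5 applies with $r=-1$ and gives $\Omega=-\log|\Sigma|\le0$.

Otherwise take $w=w_+$, and suppose first that $\gamma\ne1$. Put $r=(\gamma+1)/(\gamma-1)$, and rescale so that

$$\Sigma_{11}=|r|\beta(w),\qquad\Sigma_{ii}=\alpha(v_i)\quad(i\ge2).$$

Then $\Sigma^{-1}_{11}=\alpha(w)/|r|$ and $\Sigma^{-1}_{ii}=\beta(v_i)$. Since $\sum_{i\ge2}v_i=w$, both trace conditions of Lemma 4.5 hold. When $r<0$, we also have $\Sigma_{11}-\Sigma^{-1}_{11}=|r|-|r|^{-1}+2\gamma w>0$. Eq. (4) and the lemma give

$$\Omega=\Omega_++\log|r|-\log|\Sigma|\le\Omega_+.$$

At equality $\Sigma=A+yy^\top$, and the prescribed diagonal determines each $y_i$ up to sign.

If $\gamma=1$, then $\phi_i=\frac12\log s_i$, and the claim becomes $e^{2\Delta}\ge s_1$. Let $Q$ be $\Sigma^{-1}$ with its first row and column deleted. Since $\Sigma_{11}=|Q||\Sigma|$, we have $e^{2\Delta}=s_1\prod_iQ_{ii}/|Q|$. Hadamard's inequality proves the claim, with equality only if $Q$ is diagonal. In that case $C=\operatorname{diag}(0,s_2^{-1},\dots,s_n^{-1})+yy^\top$, and again each $y_i$ is determined up to sign.

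In both cases $\Omega_+$ is attained, by Proposition 4.4. ∎

### 4.3 The inner bound

It remains to exclude the forbidden band. We will show that a smallest counterexample splits into a stationary block and a remainder. The first lemma controls the remainder.

**Lemma 4.7.** *Let $\gamma>0$. Suppose that a target has shrinkage factors $s(t_i)$, where $t_i\ge0$ and $V=\sum_it_i$ is admissible. Then $|\Omega|\le\sum_i\psi(t_i)$.*

*Proof.* Rescale so that $\Sigma_{ii}=\alpha(t_i)$, and let $e^{\theta_j}$ be the eigenvalues of $\Sigma$. Taking traces of $\Sigma$ and $\Sigma^{-1}$ gives $\sum_j(\cosh\theta_j-1)=V$ and $\sum_j\sinh\theta_j=\gamma V$. By eq. (13),

$$\Omega=\sum_i\phi(t_i)-\sum_j\theta_j\le\sum_i\phi(t_i)-\gamma V+f(V).$$

Admissibility says that $f'(V)\le1/\gamma$, so $f(V)\le V/\gamma$. The same argument applies to $\Sigma^{-1}$. ∎

The second lemma identifies the stationary targets. It parallels the fact that polygons inscribed in a circle are the critical points of ordinary signed area [Khimshiashvili and Panina, 2008]. Call $\Sigma$ *irreducible* if its coordinates cannot be split into two nonempty independent groups.

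**Lemma 4.8.** *Let $\Sigma$ be irreducible, with $\ell_2+\ell_3>\ell_1+L$. Suppose that the differentials of $\Omega,s_1,\dots,s_n$, as functions on the positive definite cone, are linearly dependent at $\Sigma$. Then there are signs $\sigma$ and a zero $w$ of $E_\sigma$ such that $|\Omega(\Sigma)|=|F_\sigma(w)|$.*

The proof is in Appendix B.

**Proposition 4.9.** *In case (b) of Theorem 3.1, every target has $|\Omega|\ge\Omega_-$.*

*Proof.* Let $\omega\in\mathcal R(S)$. Consider the nonsingular correlation matrices with $\Omega=\omega$ whose shrinkage factors satisfy $s_i'=s_i$ for $i\le3$ and $s_i'\le s_i$ for $i\ge4$. This set is nonempty. It is compact, because $\operatorname{trace}(C^{-1})\le\operatorname{trace}(S)$ keeps the eigenvalues away from zero. Choose a member $C$ that minimizes $\sum_is_i'$.

Split $C$ into irreducible blocks. No block contains exactly one of the coordinates $1,2,3$, since $\ell_3>L$ would then contradict Proposition 2.1. So a single block $K$ contains all three. Let $N$ be its complement, so that $\omega=\Omega(C_K)+\Omega(C_N)$.

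We claim that Lemma 4.8 applies to $C_K$. Its lengths still satisfy the inequality of case (b). If $K$ has three elements, then the four functions depend on only three correlations, so their differentials are dependent. If $K$ is larger and the differentials were independent, the submersion theorem would let us decrease one $s_i'$ with $i\ge4$ while fixing the others and $\Omega$. This would contradict minimality.

Let $\tilde E,\tilde F$ be the functions $E_\sigma,F_\sigma$ that the lemma supplies for $C_K$, and let $w$ be the corresponding zero. Let $v_i'$ be given by eq. (6) with $s_i'$ in place of $s_i$. By Lemma 4.1(i), we have $0\le v_i'\le v_i$, so $\tilde E\le E_-$. Hence $E_-(w)\ge0$, and Lemma 4.1(iv) gives $w\ge w_-$.

Let $u$ be the point of $[w_-,w]$ nearest to $w_0$. Lemma 4.1 gives two comparisons.

- On $(w_-,u)$ we have $\gamma'>0$ and $E_->0$. Thus $F_-(u)\ge F_-(w_-)=\Omega_-$.
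- On $(u,w)$ we have $\gamma'<0$, and $\tilde E$ increases to $\tilde E(w)=0$. Thus $\tilde F(w)\ge\tilde F(u)$.

At the parameter $u$, the sum $\sum_{i\in N}v_i'$ is less than $v_3$ and is therefore admissible. Combining Lemma 4.7 at $\gamma(u)$ with $0\le\psi(v_i')\le\psi(v_i)$, we obtain

$$|\omega|\ \ge\ \tilde F(w)-|\Omega(C_N)|\ \ge\ \tilde F(u)-\sum_{i\in N}\psi(v_i')\ \ge\ F_-(u)\ \ge\ \Omega_-.\qquad∎$$

Propositions 4.4, 4.6 and 4.9, together with the symmetry of $\mathcal R(S)$, prove Theorem 3.1. They also show that for $n\ge3$, the set $\mathcal R(S)$ is exactly the range of $\mathcal A$.

## 5 Non-Gaussian Models

For a Gaussian target, $\frac12\log s_i$ is the mutual information between $z_i$ and the other coordinates. Also $\Delta$ is the minimum of $\mathrm{KL}(q\|p)$ over *all* product distributions, because Gaussian factors maximize entropy at fixed means and variances. Both quantities are invariant under increasing bijections of individual coordinates. With these interpretations, Theorems 3.1–3.3 hold for every continuous target with a nonsingular Gaussian copula.

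They do not hold for arbitrary targets. Let $p$ be uniform on $[0,1]^n\cup[1,2]^n$, with $n\ge2$. A product distribution with finite divergence from $p$ must live on one cube, so an optimal one is uniform on that cube. Every variance then shrinks by a factor of $4$, and every mutual information is $\frac12\log4$. Yet the divergence and the entropy gap both equal $\log2$ for all $n$. A Gaussian target with $S=4I$ has a gap of at least $\frac12\log(1+3n/e)$. This contrast agrees with the warning of Huggins et al. [2020] that, without further assumptions, the KL divergence is a poor guide to errors in the moments.

## 6 Discussion

We have determined every entropy gap that is compatible with a given shrinkage matrix. Unless one coordinate dominates, the gaps extend from about $\frac12\log(1+\tau)$ to within that amount of the full shrinkage term. When three coordinates dominate, the middle of this range can be missing.

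For Gaussian targets, these results show how far one diagnostic of FG-VI can stand in for another. A total gap of order one bounds the sum of all excess variance ratios, whatever the dimension. A total gap of $\frac12\log n$ already permits every variance to be wrong by a constant factor.

A natural next case is block-factorized VI. There each shrinkage factor is replaced by the list of canonical correlations between one block and the rest. We do not know what replaces the polygon in that setting, or whether forbidden bands persist.

## Appendix

Appendix A analyzes the scalar equations, Appendix B classifies the stationary targets, and Appendix C proves the results of Section 3.2.

### A Solutions of the scalar equations

*Proof of Lemma 4.1.* (i) At fixed $\gamma$, eq. (10) gives

$$\psi'=\frac{x^2}{\gamma s},\qquad\ell'=\frac{x}{\sqrt s},\qquad\ell''=-\frac{\gamma^2}{s^{3/2}}.\tag{15}$$

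Since $\psi(0)=0$, the claim about $\psi$ follows. On the branch $x\ge0$, the function $\ell$ is increasing and concave, with $\ell(0)=0$. So $v_i$ increases with $s_i$, and $v_i\le v_3\ell_i/\ell_3$ for $i\ge4$. Summing over $i$ gives the last claim.

(ii) Along a curve on which $s(v)$ is constant, we have $x(v)\,dv=\gamma v^2d\gamma$. Taking $v=w$ gives $\gamma'=x(w)/(\gamma w^2)$, which has the sign of $w_0-w$. For $w\ne w_0$, every $x(v_i)$ with $i\ge2$ is positive, so each $v_i$ is differentiable.

Next, $\partial_\gamma\psi=v(1+v)/s-v-v/\gamma^2$. Along such a curve, eqs. (10) and (15) therefore give

$$d\psi=\Big[\frac{v(xv+1+v)}{s}-v-\frac{v}{\gamma^2}\Big]d\gamma=-\frac{v}{\gamma^2}\,d\gamma.$$

Summing with signs yields $F_\sigma'=E_\sigma\gamma'/\gamma^2$.

(iii) Put $g(v)=v^2/x(v)$. The same differentiation gives

$$E_\sigma'=1-\frac{x(w)}{w^2}\Big[g(v_2)+g(v_3)+\sum_{i\ge4}\sigma_ig(v_i)\Big].\tag{16}$$

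The bracket is positive if all $\sigma_i=1$. It is also positive if $L<\ell_3$, by (i) and because $g(v)/v$ is increasing where $x>0$. Since $x(w)<0$ for $w>w_0$, the claim follows.

(iv) As $w\downarrow\ell_1$, we have $\gamma\to0$ and $v_i\to\ell_i$, so $E_\pm$ has a negative limit. As $w\to\infty$, we have $E_\pm\to\infty$, because $v_i\le s_i-1$ for $i\ge2$. It therefore suffices to prove that $E_\pm'>0$ at every zero.

At a zero we have $w-v_2=v_3\pm\sum_{i\ge4}v_i>0$. This implies $x(v_2)>0$, since $x(v_2)=0$ would force $w=w_0$, $s_2=s_1$, and so $v_2=w$. Hence eq. (16) is valid at the zero, and it gives $E_\pm'\ge1$ if $w\ge w_0$.

Suppose instead that $w<w_0$, so that $x>0$ on $[0,w]$. For a function $\chi$, write

$$\mathcal L\chi=\chi(w)-\chi(v_2)-\chi(v_3)\mp\sum_{i\ge4}\chi(v_i).$$

By eq. (16), we must show that $\mathcal Lg>0$. Let $k(t)$ be the result of applying $\mathcal L$ to $v\mapsto\max\{v-t,0\}$. Since $E_\pm=0$, the functional $\mathcal L$ annihilates $v\mapsto v$. Taylor's formula then gives $\mathcal L\chi=\int_0^w\chi''k\,dt$ for smooth $\chi$ with $\chi(0)=0$.

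We have $k(0)=0$, and $k\ge0$ on $[v_3,w]$. On $[0,v_3]$, the function $k$ is concave for $E_+$ and convex for $E_-$. In either case there is a $t_0$ such that $k\le0$ on $[0,t_0]$ and $k\ge0$ on $[t_0,w]$.

Finally, $g''=2/x^3=-\kappa\,\ell''$, where $\kappa=2/(\gamma^2\ell'^{\,3})$ is positive and increasing. Therefore

$$\mathcal Lg\ \ge\ -\kappa(t_0)\,\mathcal L\ell\ =\ \kappa(t_0)\,(\ell_2+\ell_3\pm L-\ell_1)\ >\ 0.\qquad∎$$

### B Stationary targets

*Proof of Lemma 4.8.* We proceed in three steps.

**Step 1: an involution.** Take a nontrivial relation $\gamma\,d\Omega+\sum_i\mu_i\,d\log s_i=0$ with $\gamma\ge0$. Define diagonal matrices by $A_{ii}=(\mu_i+\gamma/2)/\Sigma_{ii}$ and $B_{ii}=(\mu_i-\gamma/2)/\Sigma^{-1}_{ii}$. By eqs. (3–4), the relation reads $A-\Sigma^{-1}B\Sigma^{-1}=\gamma\Sigma^{-1}$, or

$$A\Sigma-\Sigma^{-1}B=\gamma I.\tag{17}$$

Put $J=A\Sigma+\Sigma^{-1}B$. Then

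$$J+\gamma I=2A\Sigma,\qquad J-\gamma I=2\Sigma^{-1}B,\qquad J^2=\gamma^2I+4AB.\tag{18}$$

Thus $AB$ commutes with $A\Sigma$, which means that $(A_{ii}B_{ii}-A_{jj}B_{jj})A_{ii}\Sigma_{ij}=0$ for all $i,j$. If the two products differ, then $A_{ii}$ or $A_{jj}$ is nonzero, and so $\Sigma_{ij}=0$. By irreducibility, $AB$ is a multiple of the identity.

The matrix $J$ is similar to a symmetric matrix, so $J^2=c^2I$ with $c\ge0$. If $c=0$, then $J=0$. Since $\Sigma$ is not diagonal, eq. (18) would then force $\gamma=0$ and $A=B=0$, and the relation would be trivial. So we may scale the relation to make $J^2=I$.

The diagonal entries of eq. (18) now give $J_{ii}^2=1+(1-\gamma^2)(s_i-1)$. Write $J_{ii}=\sigma_ix_i$, with $x_i\ge0$ and $\sigma_i=\pm1$. In this appendix we put $v_i=(s_i-1)/(1+x_i)$ and $\phi_i=\phi(v_i)$ for *every* $i$, including $i=1$. Then $s(v_i)=s_i$, $x(v_i)=x_i$, and $v_1\ge v_2\ge v_3$.

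**Step 2: the value of $\Omega$.** Let $Z=\sum_i\sigma_iv_i$. For $\gamma\ne1$, let $r=(\gamma+1)/(\gamma-1)$ and $M=2/(\gamma^2-1)$. We claim that

$$\begin{aligned}&Z=0,&&\Omega=-\textstyle\sum_i\sigma_i\phi_i&&\text{if }\gamma\le1,\\&Z=kM,&&\Omega=k\log r-\textstyle\sum_i\sigma_i\phi_i&&\text{for some integer $k$, if }\gamma>1.\end{aligned}\tag{19}$$

First suppose that $\gamma\ne1$. Let $m$ be the multiplicity of the eigenvalue $1$ of $J$, and let $k=\#\{i:\sigma_i=1\}-m$. Taking the trace of $J$ gives $\sum_i\sigma_i(1-x_i)=2k$, which is $Z=kM$. Direct substitution shows that

$$J_{ii}+\gamma=(\gamma+\sigma_i)\sqrt{s_i}\,e^{-\sigma_i\phi_i}.\tag{20}$$

Since $J+\gamma I=2A\Sigma$, it follows that

$$|C|^{-1}=\frac{\prod_i(J_{ii}+\gamma)}{(\gamma+1)^m(\gamma-1)^{n-m}}=r^k\,|S|^{1/2}\,e^{-\sum_i\sigma_i\phi_i}.$$

If $\gamma<1$, eq. (20) shows that $A_{ii}$ has sign $\sigma_i$, while $A\Sigma$ has exactly $m$ positive eigenvalues. Sylvester's law of inertia then gives $k=0$. Together with eq. (4), this proves eq. (19) for $\gamma\ne1$.

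Now suppose that $\gamma=1$, so that $x_i=1$, $v_i=(s_i-1)/2$, and $\phi_i=\frac12\log s_i$. By eq. (18), $B$ vanishes on $X=\{i:\sigma_i=1\}$, and $A$ vanishes on the complement $Y$. By eq. (17), the blocks $\Sigma_{XX}$ and $(\Sigma^{-1})_{YY}$ are diagonal. Rescale so that both are identity matrices, and put $W=\Sigma_{YX}$. Then

$$\Sigma_{YY}=I+WW^\top,\qquad(\Sigma^{-1})_{XX}=I+W^\top W,\qquad|\Sigma|=1.$$

Taking traces gives $Z=0$, and eq. (4) gives the stated value of $\Omega$.

**Step 3: the signs.** If $\gamma=0$, then $v_i=\ell_i$, and eq. (19) says that $\sum_i\sigma_i\ell_i=0$. This is impossible: two of $\sigma_1,\sigma_2,\sigma_3$ agree, and any two of $\ell_1,\ell_2,\ell_3$ sum to more than all the other lengths. So $\gamma>0$.

Eq. (19) is preserved if we negate $\sigma$, $k$ and $\Omega$ together, so we may assume that $\sigma_2=1$. Write

$$Z=\sigma_1v_1+v_2+\sigma_3v_3+\zeta,\qquad\zeta=\sum_{i\ge4}\sigma_iv_i .$$

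Lemma 4.1(i) gives $|\zeta|<v_3$. If $\gamma>1$, then $x_1\ge0$ gives $2v_1\le M$. There are three cases.

- If $\sigma_3=-1$, then $0<|Z|<2v_1$ for either value of $\sigma_1$. This contradicts eq. (19).
- If $\sigma_3=1$ and $\sigma_1=-1$, then $|Z|<2v_1$, so $Z=0$. Take $w=v_1$.
- If $\sigma_3=\sigma_1=1$, then $0<Z<4v_1$, so $\gamma>1$ and $k=1$. Take $w=M-v_1$. Then $\alpha(w)=r\beta(v_1)$ and $\beta(w)=\alpha(v_1)/r$, so $s(w)=s_1$ and $\phi(w)=\log r-\phi_1$.

In the last two cases, $s(w)=s_1$ shows that $w>\ell_1$ and that $\gamma$ has the value given by eq. (6). Eq. (19) then says that $E_\sigma(w)=0$ and $|\Omega|=|F_\sigma(w)|$. ∎

### C The log-trace law and constant off-diagonal targets

*Proof of Theorem 3.2.* Rescale so that $\Sigma^{-1}$ has unit diagonal, and let $\lambda_j$ be its eigenvalues. Put $y_j=\lambda_j-1-\log\lambda_j\ge0$. Since $\sum_j\lambda_j=n$, we have

$$2\Delta=\sum_jy_j,\qquad\tau=\sum_j\frac{(\lambda_j-1)^2}{\lambda_j}.$$

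Taylor's formula gives $e^\lambda-e\lambda=(\lambda-1)^2\int_0^1(1-t)e^{1+t(\lambda-1)}dt$. The integral increases with $\lambda$ and equals $1$ at $\lambda=0$. Hence $(\lambda_j-1)^2/\lambda_j\le e\,(e^{y_j}-1)$. Summing over $j$ and using the superadditivity of $e^y-1$, we get $\tau\le e\,(e^{2\Delta}-1)$.

Now assume that $s_1-1\le\tau/2$. For $n=2$ this means $s_1=s_2$, and the upper bound is an equality. In particular, the constant $2$ is sharp.

For $n\ge3$, the strict subadditivity of $\sqrt{1+y}-1$ gives $\ell_1<\sum_{i\ge2}\ell_i$. At $w=(s_1-1)/2$ we have $\gamma=1$ and $E_+=s_1-1-\tau/2\le0$. So $w_+\ge(s_1-1)/2$, which means that $\gamma(w_+)\ge1$.

If $\gamma(w_+)=1$, then $e^{2\Delta_{\min}}=s_1=1+\tau/2$. Otherwise, the proof of Proposition 4.6 shows that the minimizer is $\Sigma=I+(r-1)uu^\top$, with $r>1$ and $\|u\|=1$. Put $\eta=1-1/r$ and $b=\sum_{i<j}u_i^2u_j^2$. Eq. (3) gives $\tau=2r\eta^2b$. Together with Bonferroni's inequality, it also gives

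$$e^{2\Delta_{\min}}=r\prod_i(1-\eta u_i^2)\le r(1-\eta+\eta^2b)=1+\tau/2.$$

To see that $e$ is sharp, take $u_i^2=1/n$ and let $n\to\infty$. Then $\tau\to r\eta^2$ and $e^{2\Delta}\to re^{-\eta}$. Letting $r\to\infty$, the ratio $\tau/(e^{2\Delta}-1)$ tends to $e$. ∎

*Proof of Theorem 3.3.* Both expressions in eq. (9) increase with $r>1$, so $\delta_n$ is increasing. Consider any target with $|S|=s^n$, and put $\bar s=\operatorname{trace}(S)/n\ge s$. Let $r$ correspond to $\bar s$ in eq. (9), and rescale so that $\Sigma^{-1}_{ii}=1-\frac{r-1}{nr}$ for every $i$. Then

$$\operatorname{trace}(\Sigma)=n-1+r,\qquad\operatorname{trace}(\Sigma^{-1})=n-1+r^{-1}.$$

Lemma 4.5 gives $|\Sigma|\ge r$, so $\Delta\ge\delta_n(\bar s)\ge\delta_n(s)$. Applying this bound to $\Sigma^{-1}$ gives $\Delta\le\frac n2\log s-\delta_n(s)$.

The two endpoints are attained by the matrix with constant off-diagonal terms and by its inverse, both of which have $S=sI$. For $n\ge4$, this $S$ falls under case (a) of Theorem 3.1, so every intermediate gap is attained. Finally, for fixed $s$ we have $r\sim n(s-1)$, and the second term of $\delta_n(s)$ tends to $-\frac12$. This gives the stated asymptotics. ∎
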